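# Scalable Approximation of Geometric Images in a Single Bandelet Basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

An image that is $C^\alpha$ away from $C^\alpha$ edges is approximated with squared error $O(M^{-\alpha})$ in a best orthogonal bandelet basis, but this basis changes with the number $M$ of terms. This paper determines what one basis, adapted to the image, can achieve. We assume that $\alpha>1$, that edges do not meet tangentially, and that the wavelets and polynomials have sufficiently high order. For unblurred images, the best exponent that one bandelet basis can guarantee for all $M$ is exactly $(\sqrt{8\alpha+1}-1)/2$. Over a range $N\le M\le N^t$, it is the larger of this number and $2\alpha/(1+t)$. If the edges also have nonvanishing curvature and $2\le\alpha\le5/2$, flows with rational slopes raise the exponent for all $M$ to $(\sqrt{16\alpha+9}-3)/2$ in the limit of high order, and this value is sharp. Finally, an Alpert transform that also subdivides along the flow yields one orthogonal basis with error $O(M^{-\alpha})$ for all $M$, uniformly in the blur.

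## 1 Introduction

Wavelet approximations are scalable: one list of coefficients, sorted by amplitude, gives the best approximation for every number $M$ of terms. Bit-plane coding and the measurement of sparsity by $\ell^q$ norms rely on this property. Along edges, however, the squared error only decays like $M^{-1}$.

The orthogonal bandelets of Mallat and Peyré [11] recombine wavelet coefficients along a geometric flow. They reach the optimal error $M^{-\alpha}$ for images that are $C^\alpha$ outside $C^\alpha$ curves, with a geometry optimized for a given threshold. Since each wavelet scale has its own geometry, a single basis can follow an edge more and more closely at fine scales. One may thus expect every image to have one bandelet basis that is good at all thresholds.

We prove that this is false, and we compute the loss. All positive results assume $\alpha>1$, nontangent edges, and wavelets and polynomials of sufficiently high order. The lower bounds hold for every order, even if the geometry is free of cost.

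Section 5 considers unblurred images and a basis that must serve all $M$ between $N$ and $N^t$. The supremum of the exponents that can be guaranteed is
$$\rho(t)=\max\Big\{\frac{2\alpha}{1+t},\ \rho_*\Big\},\qquad \rho_*=\frac{\sqrt{8\alpha+1}-1}{2}. \tag{1.1}$$
The value $\rho(1)=\alpha$ is the exponent of [11], and it is lost as soon as $t>1$. If $2\le\alpha<3$, then $\rho_*<2$. Some images are then better approximated by the fixed curvelet frame than by any one bandelet basis.

The value $\rho_*$ has a simple heuristic explanation. At scale $h$ an edge has energy $h$. An exponent $\rho$ thus allows only $h^{-1/\rho}$ terms when this scale is first needed, so the flow must be polynomial over lengths $\lambda\ge h^{1/\rho}$. The edge departs from such a flow, which leaves an error $\lambda^{2\alpha}/h$. Bandelets are subdivided only across the flow, and removing this error may require nearly all $1/h$ edge coefficients. Hence $\lambda^{2\alpha}/h\le h^\rho$, which means $\rho(\rho+1)\le2\alpha$.

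This heuristic ignores the arithmetic of the sampling lattice, which turns out to matter. Section 6 treats unblurred edges with nonvanishing curvature. A loss persists for every $\alpha\ge2$. For $2\le\alpha\le5/2$, rational flows improve the exponent to $(\sqrt{16\alpha+9}-3)/2$ in the limit of high order, and no flow does better. For $C^2$ images, the exponent is thus $2$ if the basis may change with $M$. With one basis, it is $1.70\ldots$ for curved edges and $1.56\ldots$ for general edges.

Section 7 removes the loss by subdividing bands in both directions. Each image, blurred or not, then has one orthogonal basis of regular functions with error $O(M^{-\alpha})$ for all $M$, geometry included. This basis is built from the edges and the blur scale of the image. We do not study how to search for it.

## 2 Geometric Images and Bandelet Bases

We use the image model of [10, 11], with $\alpha>1$. Images and wavelets are periodized to avoid boundary terms.

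**DEFINITION 2.1** A function $f$ is *$C^\alpha$-geometrically-regular with scale* $s\in[0,1]$ if $f=\tilde f*\zeta$, where $\zeta$ is supported in $[-s,s]^2$ and $\|\zeta\|_{C^\alpha}\le s^{-2-\alpha}$. If $s=0$, then $f=\tilde f$, and $f$ is called *sharp*. We require a finite union $\Gamma$ of compact $C^\alpha$ arcs, a finite nonempty set $Z$, and a constant $A$ such that:

- (a) $\|\tilde f\|_{C^\alpha}\le A$ on every disk disjoint from $\Gamma$.
- (b) In the disk of center $x\in\Gamma\setminus Z$ and radius $\operatorname{dist}(x,Z)/A$, up to an exchange of coordinates, $\Gamma$ is a graph $x_2=\gamma(x_1)$ with $|\gamma'|\le2$, and $\tilde f=g_0+g_1\mathbf 1_{x_2>\gamma(x_1)}$. The functions $g_0,g_1,\gamma$ are globally defined, with $C^\alpha$ norms at most $A$.

The set $Z$ contains the junctions, and (b) expresses that edges are not tangent there. We write $\lesssim$ for inequalities whose constants depend only on $\tilde f$, the wavelet, and fixed parameters such as $\alpha$. They never depend on the scale, the rate, or the blur.

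Consider a separable orthonormal wavelet basis generated by continuous, compactly supported functions $\phi$ and $\psi$. For a given orientation and a scale $h=2^j$, the coefficients of $f$ are written $c(z)$, with $z\in h\mathbb Z^2$.

A *bandelet basis* of order $p$ [11] is specified, at each scale and orientation, by a partition of $[0,1)^2$ into dyadic squares of side at least $h$. In a square $S$, either the wavelets are kept or a *flow* is chosen. A flow is a polynomial $P$ of degree less than $p$, with $|P'|\le A_0$ on the side of $S$, where $A_0\ge3$ is fixed. A horizontal flow defines the warped ordinate
$$y(x)=x_2-P(x_1).$$
For a vertical flow the coordinates are exchanged. We allow real coefficients, which includes the quantized flows of [11].

The lattice points of $S$ are ordered by $y$, with ties broken by $x_1$. A *band* $\beta$ is an interval of this order. Let $V_\beta$ be the space of polynomials of degree less than $p$ in $(x_1,y)$, restricted to $\beta$ and extended by zero. Its elements are called *band polynomials*. Their degree in $(x_1,x_2)$ is at most $p^2$.

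The ordered list is recursively split into halves. The Alpert basis [1] consists of an orthonormal basis of $V_S$ and, for each split $\beta=\beta'\cup\beta''$, an orthonormal basis of $(V_{\beta'}\oplus V_{\beta''})\ominus V_\beta$. In a square without flow, we regard single points as bands. Only two properties are used:

- **(A1)** A basis vector is a sum of $O(1)$ band polynomials.
- **(A2)** A band polynomial is a combination of $O(\log(2/h))$ basis vectors.

To obtain (A2), split only the nodes that are partly inside the band. There are at most two at each depth. Both properties also hold if the splitting stops at bands of bounded size, as in [11].

For a basis $\mathcal B$, let $\sigma_M(f,\mathcal B)$ be the least squared $L^2$ error of an approximation of $f$ by $M$ vectors of $\mathcal B$. The *geometric cost* of an approximation is the number of squares at the scales that it uses. Each square carries $O(1)$ parameters. All upper bounds assume that
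$$p\ge\alpha+1,\qquad \phi\in C^p,\qquad \psi\text{ has at least }2p\text{ vanishing moments}. \tag{H}$$
Those of Sections 5 and 6 remain valid if the order of the Alpert basis is raised while the wavelet is kept fixed.

## 3 Review of Scalable and Adaptive Approximations

### 3.1 Fixed Representations

Tree approximations in a wavelet basis yield optimal progressive codes for Besov classes [4]. For $C^2$ images with $C^2$ edges, thresholding in the curvelet frame gives an error $O(M^{-2}\log^3M)$ for all $M$ [2]. Schäfer [12] showed that changing the anisotropy of curvelets does not improve the exponent $2$ on smoother edges.

### 3.2 Adaptive Representations

Wedgelets [6], surflets [3], and bandelets [10, 11] select a geometry for a prescribed precision. The bandelet estimator of [7] likewise depends on the noise level. These results do not address the decay of the coefficients in one basis, which is what an $\ell^q$ best basis criterion [5] measures. To our knowledge, this decay has not been determined before for bandelets.

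A coder may of course restart with a new basis whenever its budget doubles, and lose only a constant factor. Our lower bounds concern single bases and do not apply to such codes.

The estimates of Section 4 refine the anisotropic regularity bounds of [10, 11]. The idea of a multiresolution along the flow, used in Section 7, is present in the warped bandelets of [10], which form frames.

### 3.3 Lattice Directions

Directionlets [13] filter an image along lattice lines of rational slope. The number $(\sqrt{17}-1)/2$ also appears there, as an achievable exponent for a different transform whose segmentation depends on $M$. Cutting a curve according to rational approximations of its slope is classical in lattice point counting [8], and the mean size of least denominators is studied in [9]. Counting sign patterns to obtain lower bounds goes back to Warren [14].

## 4 Polynomial Approximations along Edges

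Throughout this section (H) holds. At scale $h$ we put
$$s_h=\max(s,h),\qquad u=s_h/h,\qquad \Lambda=s_h^{1/\alpha}.$$
With the notation $\Theta_h=h^{-2}\Theta(\cdot/h)$, we have $c(z)=hF(z)$, where $F=f*\check\psi_h$ and $\check\psi$ is the reflected two-dimensional wavelet. For a large constant $K$, the value $F(x)$ depends only on $\tilde f$ within distance $Ks_h$ of $x$.

### 4.1 Segmentation

Let $s_h\le\lambda\le\Lambda$, and let $C_0$ be a large constant. We recursively split every dyadic square $S$ that is within distance $Ks_h$ of $\Gamma$ and whose side exceeds both $s_h$ and
$$\min\{\lambda,\ \operatorname{dist}(S,Z)/C_0\}. \tag{4.1}$$
A terminal square within distance $Ks_h$ of $\Gamma$ is an *edge square* if its side is at most (4.1). Otherwise it is a *corner square*.

There are $O(2^i)$ split squares of side $2^{-i}>\lambda$, and $O(1)$ of each smaller side. The segmentation thus has $O(1/\lambda+\log(2/s_h))$ squares. The sides of the edge squares sum to $O(1)$, and only $O(\log(2/s_h))$ of them are at most $\lambda/2$.

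All sides exceed $s_h/2$. The $Ks_h$-neighborhood of an edge square therefore lies in a disk of Definition 2.1(b). The corner squares lie within $O(s_h)$ of $Z$ and contain $O(u^2)$ lattice points.

In an edge square, a flow $P$ *follows the edge* if, on the side of the square,
$$\|P\|_{C^\alpha}\lesssim1,\qquad |P^{(i)}-\gamma^{(i)}|\lesssim\Lambda^{\alpha-i}\quad(0\le i<\alpha). \tag{4.2}$$
A Taylor polynomial of $\gamma$ has this property, and so does its quantized version in [11]. The *edge band* of the square is $\{|y|\le K's_h\}$. The constant $K'$ is chosen so that it contains all points of the square within distance $Ks_h$ of $\Gamma$. The edge bands contain $O(s_h/h^2)$ lattice points in total.

### 4.2 Approximation over Patches

A *patch* of size $\ell\times w$ is a set $R=\{x:x_1\in I,\ y(x)\in J\}$, where $I$ and $J$ are intervals of lengths $\ell$ and $w\ge0$. Let $E_R(F)$ be the uniform distance on $R$ from $F$ to the polynomials of degree less than $p$ in $(x_1,y)$.

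**LEMMA 4.1** *Let $\Theta\in C^p$ be supported in $[-K,K]^2$, and let $G=g\mathbf 1_{x_2>\gamma(x_1)}$. Suppose that $g$, $\gamma$, and $P|_I$ have bounded $C^\alpha$ norms and that, for some $\mu\ge1$,*
$$|P^{(i)}(x_1)-\gamma^{(i)}(x_1')|\lesssim h\mu^i\qquad(1\le i<\alpha,\ x_1\in I,\ |x_1'-x_1|\le Kh).$$
*Then $E_R(G*\Theta_h)\lesssim(\mu\ell)^p+(w/h)^p+\ell^\alpha/h$.*

PROOF: Since $G*\Theta_h$ is bounded, we may assume that the three terms are at most $1$. With $U(x_1)=(P(x_1)-\gamma(x_1-hv))/h$,
$$G*\Theta_h(x)=\iint_{\xi>0}g\big(x_1-hv,\gamma(x_1-hv)+h\xi\big)\,\Theta\big(v,\tfrac yh+U(x_1)-\xi\big)\,d\xi\,dv.$$
The oscillation of $y/h+U$ on $R$ is bounded, so only a set of $(v,\xi)$ of bounded measure contributes.

Fix $(v,\xi)$ and $x_0\in I$. Replace the first factor and $U$ by their Taylor polynomials of degree $\lceil\alpha\rceil-1$ at $x_0$. This changes the integrand by $O(\ell^\alpha/h)$. In both polynomials, the coefficient of $(x_1-x_0)^i$ is $O(\mu^i)$ for $i\ge1$. As a function of $(\mu x_1,y/h)$, the new integrand thus has bounded derivatives up to order $p$ on $R$. We expand it to degree $p-1$ and integrate. □

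**LEMMA 4.2** *We have $|F|\lesssim u^{-\alpha-1}$ everywhere, and $|F|\lesssim h^\alpha$ at distance more than $Ks_h$ from $\Gamma$. If $P$ follows the edge in an edge square $S$, then every patch over the side of $S$ satisfies*
$$E_{R\cap S}(F)\lesssim u^{-1/2}\big[(\ell/\Lambda)^\alpha+(w/s_h)^{\alpha+1/2}\big]+h^\alpha. \tag{4.3}$$

PROOF: The bound $h^\alpha$ follows from the vanishing moments, since $\|\zeta\|_1\lesssim1$.

The wavelet filter has a zero of order $2p$. Hence $\check\psi$ is a finite difference of order $p$ of a compactly supported function $\Theta\in C^p$ having $p$ vanishing moments. Moving this difference onto $\zeta$ gives
$$F(x)=\int(\tilde f*\Theta_h)(x-a)\,dm(a),$$
where $m$ is supported in a disk of radius $O(s_h)$. If $u=1$, then $m$ has bounded total variation. If $u>1$, it has a density bounded by $Cu^{-\alpha}s^{-2}$. In both cases,
$$\|m\|\lesssim u^{-\alpha},\qquad |m|(E)\lesssim u^{-\alpha-1}\ \text{ if $E$ has area }O(hs_h). \tag{4.4}$$
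The function $\tilde f*\Theta_h$ is bounded, and it is $O(h^\alpha)$ outside an $O(h)$-neighborhood of $\Gamma$. Since $h\le1/u$, (4.4) gives $|F|\lesssim u^{-\alpha-1}$.

Now suppose that $u\ell\le\Lambda$ and $w\le h$. To compute $F$ on $S$ we may replace $\tilde f$ by $g_0+G$, where $G=g_1\mathbf 1_{x_2>\gamma(x_1)}$. The term $g_0$ contributes $O(h^\alpha)$. If $|x_1'-x_1|\lesssim s_h$ and $1\le i<\alpha$, then (4.2) yields
$$|P^{(i)}(x_1)-\gamma^{(i)}(x_1')|\lesssim\Lambda^{\alpha-i}\le h(u/\Lambda)^i.$$
Lemma 4.1 therefore applies to each translate $G(\cdot-a)$ with $\mu=u/\Lambda$. It gives an error $O((u\ell/\Lambda)^\alpha+(w/h)^p)$.

For fixed $a_1$, the function $x_2-\gamma(x_1-a_1)$ oscillates by $O(h)$ on $R$. Thus $(G*\Theta_h)(\cdot-a)$ is $O(h^\alpha)$ on $R$, unless $a_2$ lies in an interval of length $O(h)$. By (4.4),
$$E_{R\cap S}(F)\lesssim u^{-\alpha-1}\min\{1,(u\ell/\Lambda)^\alpha+(w/h)^p\}+h^\alpha.$$
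For the other values of $\ell$ and $w$, this bound holds with the zero polynomial. It implies (4.3), because $\min\{1,(w/h)^p\}\le(uw/s_h)^{\alpha+1/2}$. □

### 4.3 Summation over Scales

**LEMMA 4.3** *Let $f$ be sharp, $1<r\le\alpha$, $M\ge2$, and $\varepsilon=M^{-r}$. Fix a bandelet basis. Suppose that at each scale $\varepsilon\le h<M^{-1/2}$, the coefficients $c$ are approximated with squared error $O(\varepsilon)$ by a sum of $O(M\log M)$ band polynomials. Then $f$ is approximated with squared error $O(\varepsilon\log M)$ by $O(M\log^3M)$ basis vectors of scale at least $\varepsilon$.*

PROOF: Keep all $O(M)$ vectors of scale $h\ge M^{-1/2}$, and use (A2) at the $O(\log M)$ intermediate scales. By Lemma 4.2 the energy at scale $h$ is $O(h)$, so the scales $h<\varepsilon$ can be discarded. □

At the intermediate scales, the coefficients away from $\Gamma$ have energy $O(h^{2\alpha})=O(\varepsilon)$. The $O(1)$ corner coefficients can be kept. To apply the lemma, it is thus enough to approximate $c$ on the edge bands.

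## 5 Best Bandelet Basis over a Range of Rates

**THEOREM 5.1** *Let $\alpha>1$ and $1\le t\le\infty$, and let $\rho(t)$ be given by (1.1).*

*(i) Assume (H). Let $f$ be a sharp $C^\alpha$-geometrically-regular function, and let $r<\rho(t)$. There exists $C$ such that, for every $N\ge2$, some bandelet basis $\mathcal B$ satisfies*
$$\sigma_M(f,\mathcal B)\le CM^{-r}\qquad\text{for all }N\le M\le N^t.$$
*This remains true if $M$ also counts the geometric cost.*

*(ii) Fix any order $p$ and any continuous, compactly supported wavelet. There exist a domain with $C^\alpha$ boundary and a sequence $N\to\infty$ such that the indicator $f$ of the domain satisfies, in every bandelet basis $\mathcal B$,*
$$\sigma_M(f,\mathcal B)\ge M^{-\rho(t)-o(1)}\qquad\text{for some }N\le M\le N^t.$$
*The term $o(1)$ does not depend on $\mathcal B$.*

An error $O(M^{-r})$ implies that the coefficients are in $\ell^q$ for $q>2/(1+r)$. Conversely, coefficients in $\ell^q$ with $q<2$ give an error $O(M^{1-2/q})$. The case $t=\infty$ thus has the following consequence.

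**COROLLARY 5.2** *Assume (H), and let $q_*=4/(1+\sqrt{8\alpha+1})$. If $q>q_*$, every sharp $C^\alpha$-geometrically-regular function has $\ell^q$ coefficients in some bandelet basis. There is such a function whose coefficients are not in $\ell^q$ for any $q<q_*$, in any bandelet basis.*

In the proofs we write $\rho=\rho(t)$ and $\tau=\min(t,\rho)$. In both cases of (1.1),
$$\rho(1+\tau)=2\alpha. \tag{5.1}$$

### 5.1 Construction of a Basis

PROOF OF THEOREM 5.1(i): At each scale $h\ge N^{-\rho t}$, use the segmentation of Section 4.1 with
$$\lambda^{2\alpha}=h\max(h^\rho,N^{-\rho t}),$$
and flows that follow the edges. Note that $h\le\lambda\le h^{1/\alpha}$. Keep the wavelets at finer scales.

Let $N\le M\le N^t$ and $\varepsilon=M^{-\rho}$. If $h\ge1/M$, the edge bands contain $O(M)$ points, and each point is a band.

If $\varepsilon\le h<1/M$, cut each edge band into $n=\lceil(h/\varepsilon)^{1/(2\alpha)}\rceil$ bands of equal width. By (4.3), the squared error of polynomial approximation over the $O(1/h)$ points is
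$$\lesssim\lambda^{2\alpha}/h+hn^{-2\alpha}+h^{2\alpha+1}\lesssim\varepsilon.$$
Since $\max(h^\rho,N^{-\rho t})\ge\varepsilon^\tau$, the number of bands is
$$\lesssim n/\lambda\lesssim\varepsilon^{-(1+\tau)/(2\alpha)}=M.$$
Each scale $h\ge\varepsilon$ also has $O(M)$ squares.

Lemma 4.3 gives an error $O(M^{-\rho}\log M)$ with $O(M\log^3M)$ parameters. To absorb the logarithms, apply this result to $N^{1-\eta}$ and $M^{1-\eta}$, with $\eta>0$ and $(1-\eta)\rho>r$. □

### 5.2 Two Incompatible Rates

Part (ii) relies on a piece of edge that no basis approximates well at two prescribed rates. Take the center of the unit square as origin, and fix $1<\rho\le\alpha$. For a small dyadic $h$, put
$$L=h^{-1/\rho},\qquad n=\frac1{hL},\qquad a=\frac1{\log_2(1/h)},\qquad I=[a,2a].$$
We use two reference curves, each with a resolution $w$:
$$\begin{aligned}&\text{flat case:}&&\gamma_0(x)=12hLx,&&w=26/n,\\&\text{curved case:}&&\gamma_0(x)=x^2/2,&&w=128\min(n,L)^{-1/2}.\end{aligned}$$
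Divide $I$ into *cells* $[x_i,x_i+1/L]$, ignoring any remainder. Fix $\chi\in C_c^\infty(0,1)$ equal to $1$ on $[1/4,3/4]$, and let
$$\delta(x)=aL^{-\alpha}\sum_i\epsilon_i\,\chi(L(x-x_i)),\qquad\epsilon_i=\pm1.$$
Then $\|\delta\|_{C^\alpha}\lesssim a$.

**LEMMA 5.3** *In both cases there is $c_1>0$ such that, for all small $h$, the signs can be chosen with the following property. Suppose that $f=\mathbf 1_{x_2>\gamma_0(x_1)+\delta(x_1)}$ for $x_1\in I$, in a fixed neighborhood of the origin. Let $M_1=\lfloor c_1a^2L\rfloor$ and $M_2=\lfloor c_1a^2L/w\rfloor$. Then every bandelet basis satisfies*
$$\sigma_{M_1}(f,\mathcal B)\gtrsim ah\qquad\text{or}\qquad\sigma_{M_2}(f,\mathcal B)\gtrsim a^3L^{-2\alpha}/h.$$

This lemma is proved in Appendix A.

PROOF OF THEOREM 5.1(ii): Apply the flat case with $h_l=2^{-8^l}$, so that $a_l=8^{-l}$. Take $\tilde\chi\in C_c^\infty(1/2,4)$ equal to $1$ on $[1,2]$. For large $l_0$, put
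$$\gamma(x)=\sum_{l\ge l_0}\big(12h_lL_l\,x\,\tilde\chi(x/a_l)+\delta_l(x)\big).$$
The terms have disjoint supports and summable $C^\alpha$ norms. Let $f$ be the indicator of a $C^\alpha$ domain that coincides with $\{x_2>\gamma(x_1)\}$ near the origin.

For $h=h_l$, set $N=M_1=h^{-1/\rho+o(1)}$ and $M'=\min(M_2,\lfloor N^\tau\rfloor)$. Then $N\le M'\le N^t$. Since $M_2=h^{-1+o(1)}$ and $\tau\le\rho$, we have $M'=h^{-\tau/\rho+o(1)}$. By (5.1), $L^{-2\alpha}/h=h^\tau$. Lemma 5.3 thus gives $\sigma_N\ge N^{-\rho-o(1)}$ or $\sigma_{M'}\ge(M')^{-\rho-o(1)}$. □

## 6 Curved Edges and Rational Flows

For $\alpha\ge2$, a sharp image is called *curved* if the tangent angle is a bi-Lipschitz function of arc length on each arc of $\Gamma$. Let
$$\rho_c=\max\Big\{\frac{\sqrt{16\alpha+9}-3}{2},\ \frac{4\alpha}5\Big\}<\alpha.$$
The maximum is attained by the first term when $\alpha\le5/2$, and then $\rho_*<\rho_c\le2$.

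**THEOREM 6.1** *(i) Let $\alpha\ge2$, and fix any order $p$ and any continuous, compactly supported wavelet. There is a curved image $f$, the indicator of a convex $C^\alpha$ domain, such that $\sigma_M(f,\mathcal B)=O(M^{-r})$ fails for every bandelet basis $\mathcal B$ and every $r>\rho_c$.*

*(ii) Let $2\le\alpha\le5/2$ and $1<r<\rho_c$. Assume (H), with $p$ sufficiently large in terms of $\alpha$ and $r$. Then every curved image has a bandelet basis with $\sigma_M(f,\mathcal B)=O(M^{-r})$, geometric cost included.*

The gain over Theorem 5.1 comes from linear flows of rational slope. Such a flow orders the points one lattice line after another. Once the Alpert transform has isolated a line, it subdivides this line along the edge.

PROOF: (i) Apply the curved case of Lemma 5.3 with $\rho=\rho_c$, and let $\gamma=x^2/2+\sum_{l\ge l_0}\delta_l$. For large $l_0$ we have $\gamma''\ge1/2$. The graph near the origin thus extends to a convex $C^\alpha$ curve of positive curvature.

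Here $M_1=h^{-1/\rho+o(1)}$ and $M_2=h^{-\tau/\rho+o(1)}$, with $\tau=1+\frac12\min(\rho-1,1)$. The definition of $\rho_c$ gives $\rho(1+\tau)=2\alpha$. For each $l$, it follows as before that $\sigma_M\ge M^{-\rho-o(1)}$ for $M=M_1$ or $M=M_2$.

(ii) Since $r$ may be increased slightly, logarithmic losses are harmless. Choose $\eta>0$, and then $p$, such that
$$\eta\le\frac1r-\frac12,\qquad(1+\eta)r^2+3r\le4\alpha,\qquad\eta p\ge\frac\alpha r-1.$$
At scale $h$, put $\lambda=h^{1/r}$, $\vartheta=h^\eta$, $X=\lambda/(h\vartheta)$, and $e=\lambda^{2\alpha}/h$. The three conditions give
$$\lambda^2\le h\vartheta^2,\qquad\lambda^{-1}X^{1/2}\le e^{-1/r},\qquad\vartheta^p\le\lambda^\alpha/h. \tag{6.1}$$
In particular, $1\le X\le1/\lambda$.

*Flows.* Use the segmentation of Section 4.1 with this $\lambda$. In an edge square $S$, fix an abscissa $x_S$ and put $\theta_S=\gamma'(x_S)$. Let $b_S/q_S$ be a fraction of least denominator within $1/X$ of $\theta_S$. Let $P$ be the line of this slope through $(x_S,\gamma(x_S))$.

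Then $|P'-\gamma'|\lesssim1/X$ and $|P-\gamma|\lesssim h$, so edge bands are defined as before. By (6.1), Lemma 4.1 applies with $\mu=\vartheta/\lambda$. On a patch of length at most $\lambda/\nu$, with $\nu\ge1$, it gives
$$E_{R\cap S}(F)\lesssim\nu^{-\alpha}\lambda^\alpha/h+(w/h)^p+h^\alpha. \tag{6.2}$$

*Denominators.* Consider first the $O(1/\lambda)$ edge squares of side more than $\lambda/2$. Since the image is curved, an interval of length $d\ge\lambda$ contains $O(d/\lambda)$ of their slopes $\theta_S$.

Suppose that $q_S>Q\ge1$. Dirichlet's theorem gives $q\le Q$ with $|\theta_S-b/q|\le1/(qQ)$. The minimality of $q_S$ forces $1/(qQ)>1/X\ge\lambda$. There are $O(q)$ possible numerators, so
$$\#\{S:q_S>Q\}\lesssim\sum_{q<X/Q}\frac q{\lambda qQ}\le\frac X{\lambda Q^2}.$$
Integrating over $Q\ge X^{1/2}$ shows that these denominators sum to $O(\lambda^{-1}X^{1/2})$. The other $O(\log(2/h))$ edge squares have $q_S\le X+1\lesssim1/\lambda$. By (6.1),
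$$\sum_Sq_S\lesssim e^{-1/r}\log(2/h). \tag{6.3}$$

*Approximation.* Let $\varepsilon=M^{-r}\le h<M^{-1/2}$. If $\varepsilon\ge e$, cut each edge band into $\lceil(h/\varepsilon)^{1/(2\alpha)}\rceil$ bands of equal width. By (6.2) with $\nu=1$, the squared error is $O(\varepsilon)$. The number of bands is $\lesssim h^{-1/r}(h/\varepsilon)^{1/r}=M$.

If $\varepsilon<e$, note that $y/h$ takes values in a translate of $q_S^{-1}\mathbb Z$ on the lattice. The edge band of $S$ thus consists of $O(q_S)$ lattice lines. Cut each line into $\nu=\lceil(e/\varepsilon)^{1/(2\alpha)}\rceil$ equal segments. These segments are bands, and they lie in patches with $w=0$. By (6.2), the squared error is $O(e\nu^{-2\alpha}+h^{2\alpha+1})=O(\varepsilon)$. By (6.3), there are $O(M\log M)$ segments.

Each scale $h\ge\varepsilon$ has $O(M)$ squares, and Lemma 4.3 concludes the proof. □

The exact exponent for curved images remains open at a fixed order $p$, and for $\alpha>5/2$.

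## 7 Two-Way Bandelet Bases

We now modify the Alpert transform so that it always subdivides along the flow. A square with a flow also receives a half-width $b$. Wavelets outside $B=\{|y|\le b\}$ are kept.

Let $\omega=2p/(2p+1)$. At level $m\ge0$, divide the side of the square into $2^m$ equal intervals and $[-b,b]$ into $2^{\lceil\omega m\rceil}$ equal intervals. This defines nested partitions of $B$ into patches.

Let $V_m\subset\ell^2(B)$ be the space of vectors that are polynomials of degree less than $p$ in $(x_1,y)$ on each patch of level $m$. Then $V_m\subset V_{m+1}$, and $V_m=\ell^2(B)$ for large $m$. Choose orthonormal bases of $V_0$ and, patch by patch, of each $V_{m+1}\ominus V_m$.

The resulting orthonormal basis of $L^2$ is called a *two-way bandelet basis*. Each element is a finite combination of wavelets of one scale, and has their regularity.

**THEOREM 7.1** *Assume (H), and let $f$ be $C^\alpha$-geometrically-regular with scale $s\in[0,1]$. There is one two-way bandelet basis such that, for every $0<T\le1$, the approximation $f_T$ obtained by thresholding at $T$ satisfies*
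$$\|f-f_T\|_{L^2}^2\le CT^{\frac{2\alpha}{\alpha+1}},\qquad M(T)\le CT^{-\frac2{\alpha+1}}.$$
*Here $M(T)$ counts the retained coefficients and the geometric cost. In particular, $\sigma_M(f,\mathcal B)=O(M^{-\alpha})$. The constants do not depend on $s$ or on the kernel $\zeta$.*

PROOF: Use the segmentation of Section 4.1 with $\lambda=\Lambda$, flows that follow the edges, and $b=K's_h$. There are $O(h^{-1/\alpha})$ squares at scale $h$. Put $\varepsilon=T^{2\alpha/(\alpha+1)}$ and $M=\varepsilon^{-1/\alpha}=\varepsilon/T^2$. We count the coefficients larger than $T$.

*Regular coefficients.* Outside the edge bands and the corner squares, their number at scale $h$ is
$$\lesssim\min(h^{-2},h^{2\alpha}/T^2). \tag{7.1}$$
The sum of (7.1) over dyadic $h$ is $O(M)$.

*Corner coefficients.* There are $O(u^2)$ of them, of size $O(hu^{-\alpha-1})$. If one exceeds $T$, then $u^2\lesssim(h/T)^{2/(\alpha+1)}=Mh^{2/(\alpha+1)}$. This also sums to $O(M)$.

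*Edge bands.* By Lemma 4.2, their total energy is $O(h)$. The scales $h\le\varepsilon$ thus contribute $O(\varepsilon/T^2)=O(M)$ coefficients.

Let $h>\varepsilon$. Since $\omega(\alpha+\frac12)\ge\alpha$, (4.3) shows that the squared distance from $c$ to the spaces $V_m$, summed over all edge bands, is
$$\lesssim s_h\big(u^{-1}2^{-2\alpha m}+h^{2\alpha}\big)\le h2^{-2\alpha m}+h^{2\alpha}.$$
If a space $V$ is spanned by basis vectors, at most $\dim V+\operatorname{dist}(c,V)^2/T^2$ coefficients exceed $T$. The count is also at most $h^{-2}$. Up to a term of the form (7.1), it is therefore
$$\lesssim h^{-1/\alpha}2^{(1+\omega)m}+h2^{-2\alpha m}/T^2.$$
Since $\omega<1$, we can choose $\eta$ with $\frac1{2\alpha}<\eta<\frac1{(1+\omega)\alpha}$. Taking $2^m\asymp(h/\varepsilon)^\eta$ gives the bound
$$M\big[(h/\varepsilon)^{(1+\omega)\eta-1/\alpha}+(h/\varepsilon)^{1-2\alpha\eta}\big].$$
Both exponents are negative, so the sum over dyadic $h>\varepsilon$ is $O(M)$.

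*Error.* We have shown that $O(T^{-2/(\alpha+1)})$ coefficients exceed $T$, for every $T\le1$. Applying this to $2^{-i-1}T$ and summing over $i\ge0$ bounds the energy of the coefficients below $T$ by $O(\varepsilon)$.

*Geometric cost.* One edge band has energy $\lesssim\Lambda s_hu^{-2\alpha-2}\le h^{1+1/\alpha}$, and every wavelet coefficient is $O(h)$. Since $T^2=\varepsilon^{1+1/\alpha}$, only scales $h\gtrsim\varepsilon$ are used. They contain $O(\varepsilon^{-1/\alpha})=O(M)$ squares. □

## Appendix A: Proof of Lemma 5.3

We only use the coefficients at scale $h$ of the wavelet $\phi(x_1)\psi(x_2)$. We show that a good approximation with $M_1$ terms forces the flow to be parallel to the edge over many cells. The bands of such a flow mix these cells, and polynomials cannot reproduce their independent signs.

Throughout, $h$ is small. In both cases $hL\le\gamma_0'=o(1)$ on $I$, $w=o(1)$, and $wn\ge1$.

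### A.1 Equidistributed Cells

A cell is *equidistributed* if the following holds for every $C^1$ function $P$ with $|P'-\gamma_0'|\le hL$ on the cell, and every interval $J$ with $w\le|J|\le1$. The lattice points $z$ above the middle third of the cell satisfy
$$\#\{z:(z_2-P(z_1))/h\in J\}\asymp n|J|, \tag{A.1}$$
with fixed absolute constants. We claim that at least four fifths of the cells are equidistributed.

*Flat case.* From one lattice column to the next, $P/h$ increases by an amount in $[11/n,13/n]$. Its total increase over the middle third lies in $[3,5]$. Its range thus contains at least one and meets at most seven of the intervals $i-J$, with $i\in\mathbb Z$. Since $|J|\ge26/n$, every cell satisfies (A.1).

*Curved case.* Let $Q=\min(n,L)^{1/2}$. Dirichlet's theorem gives a reduced fraction $b/q$ with $q\le Q$ and $|x_i-b/q|\le1/(qQ)$. For a given $q$, there are at most $aq+3$ possible numerators. Each accounts for at most $2L/(qQ)+1\le3L/(qQ)$ cells. The number of cells with $q\le Q/20$ is therefore at most
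$$\frac{3aL}{20}+\frac{9L(1+\log Q)}Q=\Big(\frac3{20}+o(1)\Big)aL.$$
On any other cell, $|P'-b/q|\le1/n+1/L+20/Q^2\le22/Q^2$. Over $q$ consecutive columns, the values $(z_2-P(z_1))/h$ then form a translate of $q^{-1}\mathbb Z$ in which each point has moved by at most $22/Q$. Between $q|J|/2$ and $2q|J|$ of them lie in $J$. Summing over runs of $q\le n^{1/2}$ columns proves (A.1).

We gather the cells into *blocks* of $k=\lceil C_1/a\rceil$ consecutive cells, where $C_1$ is chosen in Section A.4. A block is *good* if at least half of its cells are equidistributed. There are $\asymp aL/k$ good blocks.

### A.2 Sensitive Coefficients

Let $\Psi(t)=\int_t^\infty\psi$, $d(z)=(\gamma_0(z_1)-z_2)/h$, and $\nu=aL^{-\alpha}/h\le a$. Above the middle third of cell $i$, we have $c(z)=h\Phi_z(\epsilon_i\nu)$, where
$$\Phi_z(\xi)=\int\phi(v)\,\Psi\Big(\frac{\gamma_0(z_1+hv)-z_2}h+\xi\Big)\,dv.$$
Uniformly for $|\xi|\le\nu$,
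$$\Phi_z(\xi)=\Psi(d(z))+o(1),\qquad\Phi_z'(\xi)=-\psi(d(z))+o(1).$$
The function $\Psi^2$ is not constant. Hence $\Psi\psi$ does not vanish on some interval $[d_0-2\kappa,d_0+2\kappa]$, with $0<\kappa<1/4$.

A lattice point $z$ is *sensitive* if it lies above the middle third of an equidistributed cell $i(z)$ and $|d(z)-d_0|\le2\kappa$. There is $c_0>0$ such that, at every sensitive point,
$$|c(z)|\ge c_0h,\qquad c(z)=\bar c(z)+\epsilon_{i(z)}e(z),\qquad|e(z)|\ge c_0h\nu, \tag{A.2}$$
where $\bar c$ and $e$ do not depend on the signs. By (A.1) with $P=\gamma_0$, a good block has $\gtrsim kn$ sensitive points. They lie in distinct columns.

The *tube* of a block is the set of $x$ above it with $|x_2-\gamma_0(x_1)|\le K''h$. We choose the constant $K''$ so that the tube contains each sensitive point, together with $p^2+1$ lattice points of the same column at which $c=0$. By Lagrange interpolation, any polynomial of degree at most $p^2$ approximates $c$ on this column of the tube with squared error $\gtrsim h^2$.

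A block is *aligned* with a square $S$ and a horizontal flow $P$ if its tube lies in $S$ and if $D=P-\gamma_0$ satisfies
$$|D'|\le\kappa hL/k\quad\text{on the block}.$$
Given a basis, a block is called aligned if this holds for one of its squares, with the flow of that square.

### A.3 Error at the Low Rate

Suppose that fewer than half of the good blocks are aligned. Let $v$ be a combination of $M_1$ basis vectors. By (A1), it is a sum of $O(M_1)$ band polynomials.

We regard squares without flow as divided into squares of side $h$. A square is *active* if it contains one of the bands used by $v$. The first and last values $y_0$ of $y$ on a band define two *cuts* $\{x\in S:y(x)=y_0\}$. There are $O(M_1)$ active squares and cuts. We discard three kinds of blocks.

1. *The tube meets the boundary of an active square.* A vertical side meets at most two tubes. A horizontal side meets $O(1)$ tubes, because $\gamma_0'\ge hL$.

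2. *The tube meets a cut of a vertical flow.* Two points of such a cut that lie in tubes satisfy
$$|\Delta x_1|\le A_0|\Delta x_2|\le o(1)|\Delta x_1|+2A_0K''h.$$
Hence the cut meets $O(1)$ tubes.

3. *The block is not aligned, its tube lies in a square with a horizontal flow, and it meets a cut of this square.* Since $D$ is a polynomial of bounded degree, $I$ splits into $O(1)$ intervals on which either $|D'|\le\kappa hL/k$ or $|D'|\ge\kappa hL/k$. The block contains an endpoint of these intervals, or it lies in an interval of the second kind. In such an interval, a cut meets the tubes only where $|D(x_1)+y_0|\le K''h$, which is an interval of length $O(k/L)$. Each cut thus accounts for $O(1)$ blocks.

We have discarded $O(M_1)$ blocks. If $c_1$ is small in terms of $C_1$, a quarter of the good blocks are neither aligned nor discarded.

The tube of such a block is connected. It either avoids all active squares, or lies in one of them and meets none of its cuts. Hence $v$ is a single polynomial of degree at most $p^2$ on this tube. By Section A.2,
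$$\|c-v\|^2\gtrsim\frac{aL}k\cdot kn\cdot h^2=ah.$$
This is the first alternative of the lemma, and it holds for all signs.

### A.4 Choice of the Signs

Consider any dyadic square $S$ and any horizontal flow $P$. For each good block aligned with $(S,P)$, with left endpoint $\bar x$, we *mark* the lattice points above the middle thirds of its equidistributed cells that satisfy
$$|y(z)+D(\bar x)+hd_0|\le\kappa h. \tag{A.3}$$
We have $hd(z)=-y(z)-D(z_1)$, and $D$ varies by at most $\kappa h$ on the block. Marked points are therefore sensitive. By (A.1), each such block has $\gtrsim kn$ of them.

A *group* is a set of $m=\lceil kwn\rceil$ marked points that are consecutive, among all marked points of $(S,P)$, in the order defined by $P$.

*Groups mix many cells.* Suppose that a group has $m_i$ points in cell $i$, and let $J$ be the interval spanned by their values $y/h$. If $|J|\le w$, then (A.1) gives $m_i\lesssim wn$.

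Otherwise $m_i\lesssim n|J|$. In this case, each equidistributed cell of the same block has $\gtrsim n|J|$ points with $y/h$ in the interior of $J$. These points satisfy (A.3) and lie between two points of the group, so they belong to it. Thus $m\gtrsim kn|J|$. In both cases,
$$m_i\lesssim m/k. \tag{A.4}$$

*There are few groups.* We use the elementary fact that $N$ affine functions on $\mathbb R^d$ produce at most $(2N+1)^d$ sign vectors in $\{-1,0,1\}^N$.

There are $O(h^{-2})$ squares. Since $\gamma_0$ is monotone and $D$ has bounded degree, the blocks aligned with $(S,P)$ form $O(1)$ runs of consecutive blocks. This leaves $h^{-O(1)}$ possible sets of aligned blocks.

The order of the lattice points and the conditions (A.3) are determined by the signs of $O(h^{-4})$ affine functions of the $p$ coefficients of $P$. A group is then determined by its first point. Over all squares and all real flows, there are thus $h^{-O(1)}$ groups.

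*Random signs.* Let the $\epsilon_i$ be independent and uniform. Fix a group $G$. For a polynomial $U$ of degree at most $p^2$, put
$$\varsigma(z)=\operatorname{sign}\big((U(z)-\bar c(z))\,e(z)\big),\qquad z\in G.$$
As $U$ varies, there are $h^{-O(1)}$ vectors $\varsigma$, and this set of vectors does not depend on the signs.

By (A.2), the inequality $|c(z)-U(z)|<c_0h\nu$ forces $\varsigma(z)=\epsilon_{i(z)}$. If it holds at three quarters of the points of $G$, then $\sum_{z\in G}\varsigma(z)\epsilon_{i(z)}\ge m/2$. For fixed $\varsigma$, Hoeffding's inequality and (A.4) bound the probability of this event by
$$\exp\Big(-\frac{m^2}{8\sum_im_i^2}\Big)\le e^{-c'k}.$$
Neither $c'>0$ nor the exponents in $h^{-O(1)}$ depend on $C_1$. Since $k\ge C_1\log_2(1/h)$, a union bound applies when $C_1$ is large. We can therefore fix the signs so that
$$\sum_{z\in G}|c(z)-U(z)|^2\ge\frac m4(c_0h\nu)^2 \tag{A.5}$$
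for every group $G$ and every polynomial $U$ of degree at most $p^2$. This choice does not depend on the basis.

### A.5 Error at the High Rate

Suppose now that at least half of the good blocks are aligned in the given basis. Its squares then contain $\gtrsim a/h$ marked points. A square that contains any marked point contains $\gtrsim kn$ of them, which is more than $m$ because $w=o(1)$. We can thus cover at least half of the marked points by disjoint groups. The number of these groups is
$$\gtrsim\frac a{hm}\asymp\frac{aL}{kw}.$$

Let $v$ be a combination of $M_2$ basis vectors. By (A1), it is a sum of $O(M_2)$ band polynomials. Each band partly covers at most two of our groups. If $c_1$ is small, $v$ is therefore a single polynomial of degree at most $p^2$ on each of at least half of the groups. By (A.5),
$$\|c-v\|^2\gtrsim\frac ah(h\nu)^2=\frac{a^3L^{-2\alpha}}h.$$
This is the second alternative of the lemma. □
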